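# A Short Convergence Proof for Dynamic Boltzmann Softmax Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration can fail to find the optimal value function when the maximum over actions is replaced by a Boltzmann average. Pan et al. (2019) proved that convergence is restored whenever the inverse temperature tends to infinity. In this paper, we prove their theorem by one induction, using only the Bellman equation and the inequality $1-z\le e^{-z}$. The proof needs no log-sum-exp operator, no entropy and no sum of accumulated errors, and it keeps the logarithmic dependence on the number of actions. It also gives their convergence rate by a substitution and, with one line changed, the optimal constant in their error bound for a fixed temperature.

## 1 Introduction

Many reinforcement learning algorithms estimate the value of a state by summarizing the values of its actions. The Boltzmann softmax operator does so by an exponentially weighted average, with an inverse temperature $\beta$. Unlike the max operator, it can increase the distance between two estimates, and the resulting iteration can have several fixed points (Asadi and Littman, 2017).

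Pan et al. (2019) introduced the dynamic Boltzmann softmax (DBS) operator, whose parameter $\beta_t$ changes with time. Their main result, Theorem 1 of their paper, states that DBS value iteration converges to the optimal value function $V^*$ if $\beta_t\to\infty$. Their proof compares softmax with log-sum-exp through an entropy identity, and log-sum-exp with the maximum. It then collects the errors of all iterations in a weighted sum, which a separate argument shows to vanish. For the convergence rate, the sum is estimated through special functions.

Two observations shorten this argument. The first is to measure the action values from their own Boltzmann average. The deviations then have weighted mean zero, and this bounds each of them from above in one line. The second is to follow the distance from the iterates to a thin band below $V^*$. That distance shrinks by the discount factor at every step, so there are no errors to add up.

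This paper makes three contributions:

- Firstly, we give a short, self-contained proof of the convergence theorem, with no additional assumption.
- Secondly, we read off the convergence rate from the same inequality, and find the best constant in the error bound for fixed $\beta$.
- Thirdly, we use the same band to reduce the convergence of DBS Q-learning to that of ordinary Q-learning.

## 2 Preliminaries

We consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition probabilities $P(s'|s,a)$, rewards $r(s,a)$ and discount factor $\gamma\in[0,1)$. Write $n=|\mathcal A|$ and $R=\max_{s,a}|r(s,a)|$. Inequalities between functions are pointwise, and $\gamma^0=1$.

The optimal value functions satisfy $\|V^*\|_\infty\le R/(1-\gamma)$ and the Bellman equation

$$
Q^*(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^*(s'),\qquad V^*(s)=\max_a Q^*(s,a). \tag{1}
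$$

For $\beta\ge0$ and $x\in\mathbb R^{\mathcal A}$, the Boltzmann softmax operator is

$$
\operatorname{boltz}_\beta(x)=\frac{\sum_a e^{\beta x_a}x_a}{\sum_a e^{\beta x_a}}.
$$

## 3 Analysis of Dynamic Boltzmann Softmax Updates

In this section, we prove the main theorem and compare the proof with earlier ones. We then turn briefly to Q-learning.

### 3.1 Value Iteration with DBS Updates

Given any initial function $V_0$ and any non-negative sequence $\{\beta_t\}$, DBS value iteration computes, for $t\ge1$,

$$
Q_t(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_{t-1}(s'),\qquad V_t(s)=\operatorname{boltz}_{\beta_t}(Q_t(s,\cdot)). \tag{2}
$$

#### 3.1.1 Theoretical Analysis

The first sentence of the following statement is the theorem of Pan et al.

**Theorem 1 (Convergence of DBS value iteration).** *If $\beta_t\to\infty$, then $\|V_t-V^*\|_\infty\to0$.*

*More precisely, for any schedule, suppose that $\beta_t\ge b>0$ for all $t>m$, and put*

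$$
\eta=\frac{\log n}{(1-\gamma)b},\qquad \delta_t=\gamma^{t-m}\|V_m-V^*\|_\infty .
$$

*Then, for all $t\ge m$,*

$$
V^*-\eta-\delta_t\;\le\;V_t\;\le\;V^*+\delta_t. \tag{3}
$$

*Proof.* We prove (3) by induction, the case $t=m$ being clear. Let $t>m$, fix a state $s$, and put $z_a=\beta_t\,(Q_t(s,a)-V_t(s))$. Since $V_t(s)$ is the average of the numbers $Q_t(s,a)$ with weights proportional to $e^{z_a}$, we have $\sum_a z_ae^{z_a}=0$. As $1-z\le e^{-z}$,

$$
\sum_a e^{z_a}=\sum_a(1-z_a)e^{z_a}\le n. \tag{4}
$$

So every $z_a$ is at most $\log n$. Since $\beta_t\ge b$, and an average is at most the maximum,

$$
\max_a Q_t(s,a)-(1-\gamma)\eta\;\le\;V_t(s)\;\le\;\max_a Q_t(s,a). \tag{5}
$$

By (1) and (2), $Q_t(s,a)-Q^*(s,a)$ is $\gamma$ times an average of values of $V_{t-1}-V^*$. By the induction hypothesis, it lies in $[-\gamma\eta-\delta_t,\ \delta_t]$. Inserting this in (5) and using $\max_aQ^*(s,a)=V^*(s)$ gives (3).

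If $\beta_t\to\infty$, every $b>0$ has a suitable $m$. Then (3) gives $\limsup_t\|V_t-V^*\|_\infty\le\eta$, and $\eta\to0$ as $b\to\infty$. $\square$

The schedule need not be monotone, and finitely many of its terms may be zero. The proof applies unchanged to infinitely many states if $r$ and $V_0$ are bounded.

The convergence rate of Pan et al. (their Theorem 2) is a special case of (3). The choice of $b$ and $m$ is given in Appendix A. Write $\log_+x=\log\max\{1,x\}$.

**Theorem 2 (Convergence rate of DBS value iteration).** *Let $\beta_t=t^p$ with $p>0$, let $0<\gamma<1$, and let $\|V_0\|_\infty\le R/(1-\gamma)$. For every $\epsilon>0$, we have $\|V_t-V^*\|_\infty\le\epsilon$ whenever*

$$
t\;\ge\;\left(\frac{2\log n}{(1-\gamma)\epsilon}\right)^{1/p}+\frac{1}{\log(1/\gamma)}\,\log_+\frac{4R}{(1-\gamma)\epsilon}.
$$

The sum is at most twice its larger term, which gives the form in which they state the rate.

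For a fixed parameter, taking $m=0$ and $b=\beta$ in (3) bounds the limiting error by $\log n/(\beta(1-\gamma))$. Replacing (4) by another one-line estimate gives the best possible constant, as shown in Appendix B.

**Corollary 1 (Error bound with a fixed parameter).** *Let $w_n\ge0$ solve $w_ne^{w_n}=(n-1)/e$. If $\beta_t=\beta>0$ for all $t$, then*

$$
\limsup_{t\to\infty}\|V_t-V^*\|_\infty\le\min\left\{\frac{w_n}{\beta(1-\gamma)},\ \frac{2R}{1-\gamma}\right\}.
$$

*For all $n$, $\beta$ and $\gamma$, there is an MDP in which the error converges to $w_n/(\beta(1-\gamma))$.*

#### 3.1.2 Relation to Existing Results

The table lists the ingredients of the two arguments.

| Task | Pan et al. (2019) | This paper |
|---|---|---|
| Compare softmax with max | Log-sum-exp dominates max; an entropy identity; the maximum entropy bound | Line (4) |
| Iterate | Contraction with an additive error, unrolled into $\sum_{k\le t}\gamma^{t-k}/\beta_k$ | Induction on (3) |
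| Pass to the limit | A separate proof that this sum vanishes | $\gamma^{t-m}\to0$ |
| Obtain the rate | The polylogarithm, the Lerch transcendent and a cited asymptotic expansion | A choice of $b$ and $m$ |

Nothing quantitative is lost. If we keep $\log n/\beta_t$ in (5), the same step gives their recursion

$$
\|V_t-V^*\|_\infty\le\gamma\|V_{t-1}-V^*\|_\infty+\frac{\log n}{\beta_t}.
$$

Corollary 1 improves both entries of their Corollary 1, which has $\log n$ in place of $w_n$ and $2R/(1-\gamma)^2$ in place of $2R/(1-\gamma)$. Indeed, $w_n<\log n$ for $n\ge2$, because $n\log n\ge n-1$. For two actions, the constants are about $0.278$ and $0.693$.

Other proofs can be assembled from the literature. O'Donoghue et al. (2017) bound the gap between max and softmax by an elementary termwise estimate, but its constant is linear in $n$. Jeong and Lee (2024) obtain $\log n$ from the convexity of log-sum-exp and the formula for its gradient. Either estimate must still be followed by an argument for propagating the errors. Smirnova and Dohmatob (2019) provide one for general approximate schemes with vanishing errors. It rests on a cited error propagation theorem and on a weighted sum like the one in the table. The proof above obtains $\log n$ and controls the iteration without these tools.

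### 3.2 Q-learning with DBS Updates

After observing a transition $(s_t,a_t,r_t,s'_t)$, DBS Q-learning with step size $\alpha_t$ sets

$$
Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t\left[r_t+\gamma\operatorname{boltz}_{\beta_t}(Q_t(s'_t,\cdot))\right] \tag{6}
$$

and leaves the other entries unchanged. In their appendix, Pan et al. derive its convergence from a stochastic approximation lemma of Singh et al. (2000). The induction above shows that the iterates stay in a thin band below those of ordinary Q-learning, so the classical convergence theorem suffices. This supplementary result is the only place where we rely on an outside convergence theorem.

**Theorem 3 (Convergence of DBS Q-learning).** *Under the standard sampling and step-size conditions stated in Appendix C, if $\beta_t\to\infty$ almost surely, then $Q_t\to Q^*$ almost surely.*

## 4 Related Work

The DBS operator, the convergence statements of Theorems 1 and 3, and the rate in Theorem 2 are due to Pan et al. (2019). Their paper also contains inequality (5). Our contribution is the shorter derivation, together with the sharper Corollary 1. For fixed $\beta$, Song et al. (2019) had already shown that the iterates approach a band below $Q^*$, with a width linear in $n$. Jeong and Lee (2024) analyze Boltzmann Q-learning with a fixed parameter through upper and lower comparison systems.

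The individual ideas in our proof also have precedents. An equation of the form $\sum_a z_ae^{z_a}=0$ appears in Asadi and Littman (2017), where it determines the temperature of the mellowmax policy. Inequality (4) is equivalent to the known fact that softmax dominates mellowmax (see Tang and Agrawal, 2018, Theorem B.2). The last step of the induction is the classical argument by monotonicity and discounting (Blackwell, 1965). Absorbing a per-step error $c$ into an offset $c/(1-\gamma)$ is standard in approximate dynamic programming (Bertsekas and Tsitsiklis, 1996). The constant $w_n$ is a value of the Lambert $W$ function. It occurs in the Lipschitz bound for self-attention of Kim et al. (2021), and the same extremal problem arises in logit pricing (Li and Huh, 2011).

## 5 Conclusion

The convergence of DBS value iteration follows from two facts. No action value exceeds the Boltzmann average by more than $\log n/\beta$, and consequently the iterates approach a thin band below $V^*$ geometrically. Each takes a few lines, and together they also give the convergence rate and the error bound for a fixed parameter. It may be worth trying the same centering for other weighted averages used in value estimation.

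## Appendix A: Convergence Rate of DBS Value Iteration

*Proof of Theorem 2.* Since softmax is an average, (2) gives

$$
\|V_t\|_\infty\le R+\gamma\|V_{t-1}\|_\infty. \tag{7}
$$

Hence $\|V_m\|_\infty\le R/(1-\gamma)$ and $\|V_m-V^*\|_\infty\le2R/(1-\gamma)$ for every $m$.

For $n\ge2$, take

$$
b=\frac{2\log n}{(1-\gamma)\epsilon},\qquad m=\lfloor b^{1/p}\rfloor .
$$

For $n=1$, take $b=1$ and $m=0$. In both cases $\beta_t\ge b$ for $t>m$, and $\eta\le\epsilon/2$. For $t$ as in the theorem, we have $t\ge m$ and $\delta_t\le\gamma^{t-m}\,2R/(1-\gamma)\le\epsilon/2$. Now apply (3). $\square$

In the remaining case $\gamma=0$, taking $m=t-1$ and $b=t^p$ bounds the error at each time $t\ge1$ by $t^{-p}\log n$.

## Appendix B: Error Bound with a Fixed Parameter

*Proof of Corollary 1.* We have $ze^z\ge-1/e$ for all real $z$. The identity $\sum_az_ae^{z_a}=0$ therefore gives

$$
z_ae^{z_a}=-\sum_{a'\ne a}z_{a'}e^{z_{a'}}\le\frac{n-1}{e}.
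$$

Since $ze^z$ is strictly increasing on $[0,\infty)$, every $z_a$ is at most $w_n$. Thus Theorem 1 holds with $w_n$ in place of $\log n$, and the choice $m=0$, $b=\beta$ gives the first bound. By (7), $\limsup_t\|V_t\|_\infty\le R/(1-\gamma)$, which gives the second.

For sharpness, take a single state. Give one action reward $0$ and all other actions reward $-(1+w_n)/\beta$, so that $V^*=0$. Since $(n-1)e^{-1-w_n}=w_n$, the Boltzmann average of the rewards is

$$
-\frac{1+w_n}{\beta}\cdot\frac{w_n}{1+w_n}=-\frac{w_n}{\beta}.
$$

Hence $V_t=\gamma V_{t-1}-w_n/\beta$, which converges to $-w_n/(\beta(1-\gamma))$. $\square$

## Appendix C: Convergence of DBS Q-learning

Let $\{\mathcal F_t\}$ be a filtration. The conditions of Theorem 3 are as follows.

1. $Q_0$ is $\mathcal F_0$-measurable. The variables $s_t$, $a_t$, $\alpha_t\in[0,1]$ and $\beta_t\ge0$ are $\mathcal F_t$-measurable, and $r_t$, $s'_t$ are $\mathcal F_{t+1}$-measurable.
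2. Given $\mathcal F_t$, the state $s'_t$ has law $P(\cdot|s_t,a_t)$, and $r_t$ has mean $r(s_t,a_t)$ and uniformly bounded variance.
3. Almost surely, for every pair $(s,a)$, the step sizes at the visits to $(s,a)$ satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Under these conditions ordinary Q-learning, which is (6) with max in place of softmax, converges to $Q^*$ almost surely (Tsitsiklis, 1994; Bertsekas and Tsitsiklis, 1996, Section 5.6).

*Proof of Theorem 3.* For each integer $m\ge0$, let $(Q^m_t)_{t\ge m}$ be ordinary Q-learning started from $Q^m_m=Q_m$, with the same transitions and step sizes as (6). Almost surely, all of these countably many sequences converge to $Q^*$, and $\beta_t\to\infty$. Fix such an outcome and $b>0$. Choose $m$ with $\beta_t\ge b$ for $t\ge m$, and let $\eta$ be as in Theorem 1. We claim that

$$
Q^m_t-\gamma\eta\le Q_t\le Q^m_t\qquad(t\ge m).
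$$

This is clear for $t=m$. Suppose it holds at time $t$. The derivation of (5) applies to any vector of action values, so

$$
\max_aQ^m_t(s'_t,a)-\eta\le\operatorname{boltz}_{\beta_t}(Q_t(s'_t,\cdot))\le\max_aQ^m_t(s'_t,a).
$$

The bracket in (6), minus the corresponding bracket for $Q^m_t$, therefore lies in $[-\gamma\eta,0]$. Each update is the same convex combination of the old entry and its bracket, so the claim holds at time $t+1$.

It follows that $\limsup_t\|Q_t-Q^*\|_\infty\le\gamma\eta$. Letting $b\to\infty$ completes the proof. $\square$

## References

- K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.
- D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics* 36, 1965.
- N. Jeong and D. Lee. Finite-time error analysis of soft Q-learning: switching system approach. arXiv:2403.06366, 2024.
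- H. Kim, G. Papamakarios and A. Mnih. The Lipschitz constant of self-attention. *ICML*, 2021. arXiv:2006.04710.
- H. Li and W. T. Huh. Pricing multiple products with the multinomial logit and nested logit models: concavity and implications. *Manufacturing & Service Operations Management* 13, 2011.
- B. O'Donoghue, R. Munos, K. Kavukcuoglu and V. Mnih. Combining policy gradient and Q-learning. *ICLR*, 2017. arXiv:1611.01626.
- L. Pan, Q. Cai, Q. Meng, W. Chen, L. Huang and T.-Y. Liu. Reinforcement learning with dynamic Boltzmann softmax updates. arXiv:1903.05926, 2019.
- S. Singh, T. Jaakkola, M. L. Littman and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning* 38, 2000.
- E. Smirnova and E. Dohmatob. On the convergence of approximate and regularized policy iteration schemes. arXiv:1909.09621, 2019.
- Z. Song, R. E. Parr and L. Carin. Revisiting the softmax Bellman operator: new benefits and new perspective. *ICML*, 2019. arXiv:1812.00456.
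- Y. Tang and S. Agrawal. Implicit policy for reinforcement learning. arXiv:1806.06798, 2018.
- J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 1994.
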